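# A Short Proof of the Regret Bound for Metadata-based Multi-Task Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Thompson sampling learns a prior for each of $N$ related $K$-armed bandits from task metadata. Wan, Ge and Song bound its excess regret over an oracle by $\tilde O(\sqrt{Nd}\sqrt{TK}+NK)$. We give a short, self-contained proof, built on a Gaussian $\chi^2$ formula and a symmetry of Thompson sampling. Against an oracle that makes the same forced initial pulls as the algorithm, we obtain $O(\sqrt{Nd}\sqrt{TK}\log T)$, which sharpens their explicit bound. Two examples show that the original statement needs qualification. Against the unforced oracle, the term $NK$ must carry a logarithm. For very long horizons, a sampled prior cannot be used on the earliest tasks.

## 1 Introduction

Thompson sampling (TS) needs a prior, and an agent facing many related bandit tasks can learn one. Wan, Ge and Song [1] do so with a hierarchical model over task features, in an algorithm called MTTS. Their main result (Theorem 1 of [1]) concerns a modified MTTS that starts each task by pulling every arm once. For $N$ tasks, $T$ rounds per task, $K$ arms and $d$ features, it bounds the excess regret over an oracle by a constant times

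$$
\sqrt{N\log(NT)}\big(\sqrt d+\sqrt{\log(NT)}\big)\sqrt{TK\log T}+\log^2(NT)\sqrt{(T-K)K\log T}+NK, \tag{1}
$$

and therefore by

$$
\tilde O\big(\sqrt{Nd}\sqrt{TK}+NK\big). \tag{2}
$$

This paper asks: *how little is needed to prove such a bound?* Given the metadata, the true reward vector and the algorithm's belief after the forced pulls are jointly Gaussian. Their law can be compared with that of a correctly specified TS in closed form. One application of Cauchy–Schwarz then reduces the problem to the second moment of the regret of correctly specified TS.

**Contribution.** First, we prove (2) for the regret defined in [1], and a sharper form of (1) against the oracle that also makes the forced pulls. The proof needs no good event, no matrix concentration and no outside regret bound. Second, we show that the literal statement of [1] cannot be proved in full. The bound (1) is false against the unforced oracle (Proposition 1). If every task uses a sampled prior, the bounds hold for $T\le NK$ but can fail for longer horizons (Proposition 2). Integrating out the shared parameter on a few tasks removes this restriction.

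## 2 Related Work

The closest work is the prior alignment technique of Bastani, Simchi-Levi and Zhu [2], which [1] adapts and Peleg, Pearl and Meir [3] extend to unknown covariances. We take from [2] the idea that an error in the prior mean can be treated as a shift of the noise in the initial observations. The proofs in [2, 3] control the estimation error and the design on a high-probability event, compare likelihoods on that event, and bound its complement separately. Lemma 1 replaces these steps. Both papers compare with an oracle that makes the same initial exploration, and both treat early tasks with a prior-independent algorithm.

Other analyses give different guarantees. The sensitivity bounds in [4, 5] grow quadratically in $T$. The algorithms in [6, 7] integrate out the shared parameter, and their regret bounds average over it.

Our single-task lemma rests on the probability-matching property used by Russo and Van Roy [8], who also handle misspecified priors through a likelihood ratio. Takeno and Iwazaki [9] bound the second moment of the regret of Gaussian-process TS. Integrating a clipped inverse gap against the prior goes back to Lai [10], and Atsidakou et al. [11] use it for Bayesian UCB. The exchangeability bound on leverages below is standard.

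## 3 Metadata-based Multi-task MAB

Task $i\in[N]$ has an observed feature matrix $\Phi_i\in\mathbb R^{K\times d}$, and these matrices are i.i.d. Its vector of mean rewards is

$$
r_i=\Phi_i\theta+\delta_i,\qquad \delta_i\sim\mathcal N(0,\Sigma)\ \text{independently},
$$

where $\theta$ is fixed and unknown. Each task lasts $T$ rounds. Pulling arm $a$ returns $r_{i,a}$ plus independent $\mathcal N(0,\sigma^2)$ noise. The tasks may be interleaved in any order that is independent of the other randomness, and we condition on this order.

The Bayes regret is $BR=\mathbb E\sum_{i,t}(\max_a r_{i,a}-r_{i,A_{i,t}})$. *Oracle-TS* runs TS on task $i$ with the true prior $\mathcal N(\Phi_i\theta,\Sigma)$. The *aligned oracle* does the same after first pulling each arm once. We write

$$
MTR=BR-BR(\text{oracle-TS}),\qquad MTR^\circ=BR-BR(\text{aligned oracle}).
$$

The first quantity is the multi-task regret of [1].

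## 4 Algorithm: Modified MTTS

The first $K$ rounds of task $i$ form its *alignment period*. Each arm is pulled once, giving $Y_i=r_i+\epsilon_i$. We number the tasks in the order in which these periods end. The prior of task $i$ is then fixed using the data $\mathcal D_i=(Y_j)_{j\in J_i}$ of all finished periods, where $J_i\supseteq[i]$.

Put $\Gamma=\Sigma+\sigma^2I$. Under the working prior $\mathcal N(\mu_\theta,\Sigma_\theta)$, the posterior of $\theta$ is $\mathcal N(\hat\theta_i,V_i)$, where

$$
V_i^{-1}=\Sigma_\theta^{-1}+\sum_{j\in J_i}\Phi_j^\top\Gamma^{-1}\Phi_j,\qquad
\hat\theta_i=V_i\Big(\Sigma_\theta^{-1}\mu_\theta+\sum_{j\in J_i}\Phi_j^\top\Gamma^{-1}Y_j\Big).
$$

We work from the main text of [1] and have not seen its supplement. The main text allows two ways of turning this posterior into a prior, and we treat both.

- **Sampled rule** (as in Algorithm 2 of [1]). Draw $\tilde\theta_i\sim\mathcal N(\hat\theta_i,V_i)$. Run TS with prior $\mathcal N(\Phi_i\tilde\theta_i,\Sigma)$, updated by all rewards of task $i$.
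- **Integrated rule** (as in Algorithm 1 of [1]). Start round $K+1$ from the hierarchical posterior of $r_i$ given $\mathcal D_i$. Run TS, updated by the later rewards of task $i$.

The *leverage* of task $i$ is $h_i=\operatorname{tr}(\Gamma^{-1}\Phi_iV_i\Phi_i^\top)$. The **switching rule** samples when $h_i\le h_0$ and integrates otherwise, for a constant $h_0$ given below. By (4), it integrates on only $O(d\log N)$ tasks in expectation.

## 5 Regret Analysis

We use the assumptions of [1], omitting an upper bound on $\|\Phi_i^\top\Phi_i\|$ that follows from Assumption 2.

**Assumption 1.** The least eigenvalue of $\mathbb E\,\Phi_i^\top\Phi_i$ is at least $Kc_1>0$.

**Assumption 2.** Every row of $\Phi_i$ has norm at most $C_2$, and $\|\theta\|\le C_3$.

**Assumption 3.** $\|\mu_\theta\|$, $\|\Sigma_\theta\|$ and $\|\Sigma\|$ are bounded.

The letter $C$ denotes constants that depend only on these bounds, on $\sigma$, and on $\|\Sigma^{-1}\|$ and $\|\Sigma_\theta^{-1}\|$. The last two are not listed in [1], but some nondegeneracy is needed. If $\Sigma=\Sigma_\theta=0$ and $\mu_\theta\neq\theta$, the algorithm can play a wrong arm forever.

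Taking traces in Assumptions 1 and 2 gives $d\le C_2^2/c_1$, so $d\le C$. Set

$$
\lambda=\|\Sigma^{-1}\|^{-1},\quad b^2=\|\Sigma_\theta^{-1}\|(C_3+\|\mu_\theta\|)^2,\quad
\kappa=\frac{(2+b^2)\sigma^2(\lambda+\sigma^2)}{\lambda^2},\quad h_0=\frac1{36\kappa}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $2\le K<\min(N,T)$.*

*(a) Under the integrated rule or the switching rule,*

$$
MTR\le BR\le C\big(\sqrt{Nd}\sqrt{TK}\log T+NK\log^3T\big).
$$

*(b) Under the switching rule,*

$$
MTR^\circ\le C\sqrt{Nd}\sqrt{TK}\log T.
$$

*(c) Under the sampled rule, both bounds hold after adding $C\,dT\log N\sqrt{\log K}$.*

The proof is in Appendix A. Part (a) gives (2), and the bound in (b) is at most a constant times the first term of (1). When $T\le NK$ we have $T\le\sqrt{NTK}$, so the extra term in (c) is also absorbed by the first term of (1).

The next two results, proved in Appendix B, explain the qualifications.

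**Proposition 1.** *There are instances satisfying Assumptions 1–3 with absolute constants, with $T=K+1$, on which every algorithm with alignment periods has $MTR\ge cNK\sqrt{\log K}$ for all large $K$. Here $c>0$ is absolute. Letting $N\to\infty$ shows that (1) cannot bound $MTR$ with a constant independent of $K$.*

**Proposition 2.** *For every $\eta>0$ there is an instance with $K=d=2$, satisfying Assumptions 1–3 with invertible covariances, on which the sampled rule violates (2) for both $MTR$ and $MTR^\circ$ when $T=\lceil N^{1+\eta}\rceil$ and $N\to\infty$.*

**Discussions.** The table summarizes the status of each reading of the theorem in [1].

| Rule | (2) for $MTR$ | (1) for $MTR^\circ$ | (1) for $MTR$ |
|---|---|---|---|
| Switching | proved | proved | false |
| Integrated | proved | not addressed | false |
| Sampled | proved for $T\le NK$, false in general | proved for $T\le NK$, false in general | false |

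## 6 Discussion

The argument sees the learned prior only through the leverage $h_i$, whose mean is at most $d/i$. Two questions remain open here. One is the right logarithmic factor on $NK$ in $MTR$, which lies between $\sqrt{\log K}$ and $\log^3T$. The other is whether Theorem 1(b) holds for the integrated rule alone.

## Appendix A: Main Proof

### A.1 Two lemmas

For laws $P\ll Q$, let $\chi^2=\mathbb E_Q(dP/dQ)^2-1$. Cauchy–Schwarz gives

$$
\mathbb E_Pf-\mathbb E_Qf\le\sqrt{\chi^2\,\mathbb E_Qf^2}.
$$

The quantity $1+\chi^2$ multiplies over independent coordinates. For $P=\mathcal N(m,v)$ and $Q=\mathcal N(0,w)$ on the line, with $v<2w$, completing the square gives

$$
1+\chi^2=\frac{w}{\sqrt{v(2w-v)}}\exp\Big(\frac{m^2}{2w-v}\Big). \tag{3}
$$

**Lemma 1.** *Let $X\sim\mathcal N(0,I)$ and $U$ be jointly Gaussian, possibly dependent, with $\mathbb E\|U\|^2\le\tau^2\le1/36$. Then for every measurable $f\ge0$,*

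$$
\mathbb Ef(X+U)\le\mathbb Ef(X)+5\tau\sqrt{\mathbb Ef(X)^2}.
$$

*Proof.* We have $X+U\sim\mathcal N(m,I+H)$, where $\|m\|\le\tau$ and

$$
H=\mathbb E[UX^\top]+\mathbb E[XU^\top]+\operatorname{Cov}U.
$$

The coordinates of $X$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[UX^\top]\|_F\le\tau$. Also $\|\operatorname{Cov}U\|_F\le\tau^2$. Hence $\|H\|_F\le3\tau\le1/2$.

Rotate so that $H=\operatorname{diag}(e_k)$. By (3),

$$
\log(1+\chi^2)=\sum_k\Big(-\tfrac12\log(1-e_k^2)+\frac{m_k^2}{1-e_k}\Big)\le\|H\|_F^2+2\|m\|^2\le11\tau^2.
$$

Since $11\tau^2\le1$, it follows that $\chi^2\le22\tau^2$. ∎

**Lemma 2.** *Let $Z$ be the realized regret $\sum_t(\max_ar_a-r_{A_t})$ of at most $T$ rounds of TS with $2\le K<T$ arms. Suppose the prior is correct and Gaussian, with covariance between $\lambda_0I$ and $\rho^2I$, where $\rho\ge\sigma$. Then*

$$
\mathbb EZ^2\le C'TK\log^2T,\qquad \mathbb EZ\le C'K\log^3T,
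$$

*where $C'$ depends only on $\lambda_0$ and $\rho$.*

*Proof.* Let $\tilde r_t$ be the posterior sample in round $t$, so that $A_t=\arg\max_a\tilde r_{t,a}$. Put $A^*=\arg\max_ar_a$, $\Delta_a=r_{A^*}-r_a$ and $\xi_t=r-\tilde r_t$. Let $n_t(a)$ be one plus the number of earlier pulls of arm $a$.

Given the history, $r$ and $\tilde r_t$ are i.i.d. Gaussian with covariance at most $\rho^2\operatorname{diag}(n_t)^{-1}$. So $\beta=\max_{t,a}n_t(a)\xi_{t,a}^2/\rho^2$ satisfies $\mathbb P(\beta>x)\le2T^2e^{-x/4}$, and

$$
\mathbb E(\beta-12\log T)_+\le8/T.
$$

Consider the symmetrized regret

$$
D_t=\xi_{t,A^*}-\xi_{t,A_t}=(r_{A^*}-r_{A_t})+(\tilde r_{t,A_t}-\tilde r_{t,A^*})\ \ge\ \Delta_{A_t}.
$$

Exchanging $r$ and $\tilde r_t$ exchanges $A^*$ with $A_t$, exchanges the two brackets, and preserves $D_t$. With $\bar D_t=D_t\,\mathbb I\{n_t(A_t)\le n_t(A^*)\}$, this symmetry gives

$$
\mathbb E\Delta_{A_t}=\tfrac12\mathbb ED_t\le\mathbb E\bar D_t,\qquad \mathbb ED_t^2\le2\,\mathbb E\bar D_t^2.
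$$

The indicator ensures that $\bar D_t^2\le4\rho^2\beta/n_t(A_t)$. Thus, for each arm $a$,

$$
\sum_{t:A_t=a}\bar D_t^2\le\Lambda:=4\rho^2\beta(1+\log T).
$$

The first claim follows, because $\mathbb EZ^2\le T\sum_t\mathbb ED_t^2\le2TK\,\mathbb E\Lambda$.

For the second claim, let $\gamma_a=\mathbb I\{\Delta_a>0\}/\max(\Delta_a,1/T)$. If $\bar D_t>1/T$, then $A_t\ne A^*$ and $\bar D_t\ge\max(\Delta_{A_t},1/T)$. So almost surely $\bar D_t\le1/T+\gamma_{A_t}\bar D_t^2$, and

$$
\mathbb EZ\le1+\sum_a\mathbb E[\gamma_a\Lambda].
$$

Given the other coordinates, $r_a$ is Gaussian with variance at least $\lambda_0$. Hence $\Delta_a$ has density at most $(2\pi\lambda_0)^{-1/2}$ on $(0,\infty)$, and $\mathbb E\gamma_a\le1+(1+\log T)/\sqrt{2\pi\lambda_0}$. Since $\gamma_a\le T$, we get $\mathbb E[\gamma_a\beta]\le12\log T\,\mathbb E\gamma_a+8$. Therefore $\mathbb E[\gamma_a\Lambda]\le C'\log^3T$. ∎

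### A.2 Proof of Theorem 1

**Step 1: estimation.** The numbers $\operatorname{tr}(\Gamma^{-1}\Phi_jV_i\Phi_j^\top)$, $j\in J_i$, are nonnegative and exchangeable. Their sum is $\operatorname{tr}(I-V_i\Sigma_\theta^{-1})\le d$. Hence

$$
h_i\le d,\qquad \mathbb Eh_i\le d/i,\qquad \sum_{i\le N}\mathbb E\sqrt{h_i}\le2\sqrt{Nd}. \tag{4}
$$

Until Step 4, fix a task, drop its index, and condition on all feature matrices. The vectors $Y_j-\Phi_j\theta$ are i.i.d. $\mathcal N(0,\Gamma)$. So $z=V^{-1/2}(\hat\theta-\theta)$ is Gaussian with mean $\bar z=V^{1/2}\Sigma_\theta^{-1}(\mu_\theta-\theta)$ and covariance $I-V^{1/2}\Sigma_\theta^{-1}V^{1/2}$. Since $V\preceq\Sigma_\theta$,

$$
\|\bar z\|\le b,\qquad \operatorname{Cov}z\preceq I. \tag{5}
$$

A prior $\mathcal N(\Phi\vartheta,\Sigma)$ updated by $Y$ becomes $\mathcal N(u(\vartheta),S)$, where

$$
S=(\Sigma^{-1}+\sigma^{-2}I)^{-1},\qquad u(\vartheta)=S\big(\Sigma^{-1}\Phi\vartheta+\sigma^{-2}(r+\epsilon)\big).
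$$

Let $G$ and $G^\circ$ be the expected regrets of the algorithm and of the aligned oracle in rounds $K+1,\dots,T$. Put $L=\sqrt{TK}\log T$. Lemma 2, applied given $Y$, yields $0\le G^\circ\le CK\log^3T$.

**Step 2: a sampled prior with $h\le h_0$.** The algorithm starts round $K+1$ from $\mathcal N(u(\tilde\theta),S)$. This is the aligned oracle's belief with $\epsilon$ replaced by $\epsilon+\sigma^2\Sigma^{-1}\Phi(\tilde\theta-\theta)$. Set

$$
X=(\Sigma^{-1/2}\delta,\ \epsilon/\sigma),\qquad U=\big(0,\ \sigma\Sigma^{-1}\Phi(\tilde\theta-\theta)\big).
$$

Let $f(X)$ be the aligned oracle's expected regret in rounds $K+1,\dots,T$ given $X$. These rounds use fresh randomness, so $G^\circ=\mathbb Ef(X)$ and $G=\mathbb Ef(X+U)$.

The pair $(X,U)$ is jointly Gaussian. By (5), $\mathbb E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\preceq(2+b^2)V$. Also $\Sigma^{-2}\preceq\lambda^{-2}(\lambda+\sigma^2)\Gamma^{-1}$. Thus $\mathbb E\|U\|^2\le\kappa h\le1/36$. Lemma 2 and Jensen's inequality give $\mathbb Ef(X)^2\le CL^2$, so Lemma 1 gives

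$$
G\le G^\circ+C\sqrt h\,L. \tag{6}
$$

**Step 3: an integrated prior.** Let $B=S^{1/2}\Sigma^{-1}\Phi V^{1/2}$ and $y=S^{-1/2}(r-u(\hat\theta))$. Given $\mathcal D$, the true law of $y$ is $\mathcal N(-Bz,I)$. The algorithm's belief about $y$ is $\mathcal N(0,I+BB^\top)$.

Let $P$ be the true law of $(\mathcal D,r)$. Let $Q$ be the law under which $\mathcal D$ is unchanged and $r$ is drawn from this belief. Write $\omega_k$ for the eigenvalues of $B^\top B$, and express $z$ in its eigenbasis. Applying (3) given $\mathcal D$,

$$
1+\chi^2=\mathbb E\prod_k\frac{1+\omega_k}{\sqrt{1+2\omega_k}}\exp\Big(\frac{\omega_kz_k^2}{1+2\omega_k}\Big).
$$

The integrand is convex in $z$. By (5) and Jensen's inequality, its mean can only increase if we take $z\sim\mathcal N(\bar z,I)$. The Gaussian integral is then explicit, and

$$
1+\chi^2\le\prod_k(1+\omega_k)e^{\omega_k\bar z_k^2}\le\exp\big((1+b^2)\operatorname{tr}B^\top B\big)\le e^{\kappa h}.
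$$

The last step uses $\Sigma^{-1}S\Sigma^{-1}=\sigma^2\Sigma^{-1}\Gamma^{-1}\preceq(\sigma^2/\lambda)\Gamma^{-1}$. Since $h\le d\le C$, we obtain $\chi^2\le Ch$.

Under $Q$, the algorithm is TS with a correct prior given $\mathcal D$. The covariance of that prior is at least $S$. It is at most $\sigma^2I$, because it is a Gaussian posterior covariance and $Y$ estimates $r$ with error covariance $\sigma^2I$.

Let $f(\mathcal D,r)$ be the algorithm's conditional expected regret in rounds $K+1,\dots,T$. Lemma 2 gives $\mathbb E_Qf\le CK\log^3T$ and $\mathbb E_Qf\le(\mathbb E_Qf^2)^{1/2}\le CL$. By Cauchy–Schwarz,

$$
G=\mathbb E_Pf\le C\min(K\log^3T,\ L)+C\sqrt h\,L. \tag{7}
$$

**Step 4: summation.** Given the features,

$$
\mathbb E\big(\max_ar_a-\min_ar_a\big)\le2C_2C_3+2\sqrt{2\|\Sigma\|\log K}\le C\sqrt{\log K}.
$$

So an alignment period costs at most $CK\sqrt{\log K}$, and always $G\le CT\sqrt{\log K}$.

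(a) By (6) or (7), task $i$ costs at most $CK\log^3T+C\sqrt{h_i}\,L$ in total. Sum using (4). The inequality $MTR\le BR$ holds because the oracle's regret is nonnegative.

(b) The alignment rounds cancel in $MTR^\circ$. If $h>h_0$, then (7) gives $G\le CL+C\sqrt h\,L\le C\sqrt h\,L$. Thus (6) holds for every task, and (4) finishes the proof.

(c) Tasks with $h_i\le h_0$ satisfy (6). Each other task has $G\le CT\sqrt{\log K}$. By (4) and Markov's inequality, the expected number of such tasks is at most $d(1+\log N)/h_0$. ∎

## Appendix B: Counterexamples

### B.1 Proof of Proposition 1

Take $d=1$, $\Phi_i=(1,\dots,1)^\top$, $\theta=\mu_\theta=0$, $\Sigma=I$, $\Sigma_\theta=\sigma=1$ and $T=K+1$. Let $M=\mathbb E\max_ar_a$, which has order $\sqrt{\log K}$. An alignment period earns expected reward $0$, so the algorithm earns at most $M$ per task.

Now consider oracle-TS on one task. Let $p_t(a)$ be the posterior probability that $A^*=a$, and let $q_t$ be the probability that $A^*$ has not been pulled before round $t$. By probability matching and Cauchy–Schwarz,

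$$
q_t-q_{t+1}=\mathbb E\sum_{a\text{ unpulled}}p_t(a)^2\ge q_t^2/K.
$$

Hence $1-q_t\ge(t-1)q_t^2/K$. This forces $q_t\le3/4$ whenever $t-1\ge K/2$.

By probability matching again, $\mathbb Er_{A_t}$ equals the expectation of the posterior mean of arm $A^*$. That posterior mean is $(nr_{A^*}+\zeta_n)/(n+1)$, where $n$ counts the earlier pulls of $A^*$ and $\zeta_n$ sums their noises.

Generate a noise sequence for each arm in advance, independently of $r$. Then $(\zeta_j)$ is a standard Gaussian random walk. Doob's $L^2$ inequality for the reverse martingale $\zeta_j/j$ gives $\mathbb E\sup_{j\ge1}|\zeta_j|/j\le2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\max_ar_a)\le1$. Therefore

$$
\mathbb Er_{A_t}\ge M\,\mathbb E\frac n{n+1}-3\ge\frac{M(1-q_t)}2-3.
$$

At least $K/2$ rounds have $q_t\le3/4$. Summing over the rounds gives

$$
MTR/N\ge(K/16-1)M-3(K+1).
$$

For large $K$ this is at least $cK\sqrt{\log K}$. The expression (1), divided by $N$, tends to $K$ as $N\to\infty$. ∎

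### B.2 Proof of Proposition 2

Take $K=d=2$, $\Phi_i=\Sigma_\theta=I$, $\theta=\mu_\theta=0$, $\sigma=1$ and $\Sigma=\lambda I$ with $0<\lambda\le1$. Let the tasks arrive one after another.

After alignment, the belief in the first task is $\mathcal N(u,s^2I)$, where $s^2=\lambda/(1+\lambda)$ and $u=(\tilde\theta+\lambda Y)/(1+\lambda)$. Given $(r,Y)$, the coordinates of $u$ are independent Gaussians. Their means are linear in $Y$, and their variance is $1/((1+\lambda)(2+\lambda))\ge1/6$.

Put $x=3\sqrt{\lambda\log T}$. By the Gaussian tail asymptotics, the event

$$
r_1\ge1,\quad -1\le r_2\le0,\quad \|Y\|\le1,\quad u_2\ge-1,\quad u_1\le-1-x
$$

has probability at least $T^{-27\lambda-o(1)}$.

Condition on $(r,u)$ in this event, and consider the samples TS would draw if it kept pulling arm 2. The sample for arm 1 is $\mathcal N(u_1,s^2)$. After $n$ further pulls, the sample for arm 2 is an independent Gaussian. Its mean lies between $u_2$ and $r_2$, and its variance is at most $s^2+n/(s^{-2}+n)^2\le2\lambda$.

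Arm 1 therefore wins a given round with probability at most $e^{-x^2/(6\lambda)}=T^{-3/2}$. So with probability at least $1-T^{-1/2}$ it is never pulled again. The first task alone thus has expected regret at least $T^{1-27\lambda-o(1)}$.

By Lemma 2 and Step 4, each oracle has total regret $O(N\log^3T)$. Choose $\lambda$ so that $(1-27\lambda)(1+\eta)>1+\eta/2$. For $T=\lceil N^{1+\eta}\rceil$, both $MTR$ and $MTR^\circ$ then exceed (2), which is $\tilde O(N^{1+\eta/2})$, by a positive power of $N$. ∎
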